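\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bS}{\overline\Sigma}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Partial-Transpose Scoring for Robust Whitening\\ and Outlier Detection without Clean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
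Fast outlier detectors for high-dimensional data need the inliers to be whitened, which usually means having a second, clean data set. We show how to whiten from the corrupted data alone. Given $n\ge\widetilde\Omega(d+\e^2d^2)$ samples from any log-concave distribution on $\R^d$, a small $\e$-fraction of them replaced by an adaptive adversary, our algorithm estimates the covariance to relative spectral error
\[
\tO\Big(\sqrt\e+\sqrt{d/n}+(\e^2d^2/n)^{1/4}\Big).
\]
For Gaussians the first term improves to $\e$. The rate is then optimal up to logarithms at every sample size: the first two terms are statistically necessary, and the third matches a lower bound for low-degree polynomials.

The algorithm is a spectral filter. It costs as much as forming the Gram matrix of the data, up to factors polylogarithmic in $n$ and the condition number. The best previous sample bound was $d^{1+\tau}+\e^2d^{2+\tau}$ for fixed $\tau>0$. It applied to Gaussians and used sum-of-squares programs whose degree grows as $\tau\to0$. Our main tool is an outlier score computed from the partial transpose of a matrix-valued Gram matrix.
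\end{abstract}

\section{Introduction}

A spectral outlier detector treats unusually large variance as evidence of corruption, so it has to be told how much variance is usual. This paper asks: \emph{can a corrupted data set supply that information itself, quickly and from as few samples as efficient algorithms allow?}

\textbf{Robust whitening.}
Dong, Hopkins and Li \cite{DHL} introduced quantum entropy (QUE) scores and used them to estimate a mean robustly in nearly-linear time. Their theorems assume a known bound on the inlier covariance $\Sigma$. Their experiments on images and text first whiten the data using a separate clean sample, and they leave covariance estimation as a direction for future work. To do without the clean sample, one must compute from corrupted data a matrix $\hS$ with
\begin{equation}\label{eq:goal}
(1-\gamma)\Sigma\preceq\hS\preceq(1+\gamma)\Sigma ,
\end{equation}
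where $\Sigma$ may be very badly conditioned.

Two kinds of algorithms were known. Fast filters \cite{CDGW,LY} aim at the stronger Frobenius norm, and their guarantees require at least $d^2$ samples. For Gaussians, Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} reach constant $\gamma$ with about $d^{1+\tau}+\e^2d^{2+\tau}$ samples for any fixed $\tau>0$, and give evidence that $\e^2d^2$ is a computational barrier. Their algorithm solves a sum-of-squares program, and the exponent of its running time is unbounded as $\tau\to0$.

\emph{We reach the barrier up to logarithms, for all log-concave distributions, with a filter that runs in time $\tO(n^2d\log\kappa)$.} Here $\kappa$ bounds the condition number. Up to the logarithms, this is the cost of computing all pairwise distances, as a brute-force nearest-neighbor detector does.

\textbf{Outlier detection.}
The algorithm deletes $O(\e n)+\tO(d)$ points. The outliers that remain carry only an $O(\gamma)$ share of the variance in every direction, including directions in which the inliers barely vary. The ordinary mean, covariance and least-squares fit of the remaining points are then accurate in the norms defined by $\Sigma$.

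\subsection{Why is corrupted data hard to whiten?}\label{sec:hard}

Suppose we whiten with the corrupted empirical covariance and look for outliers among the resulting points $y_i$. We meet three obstacles, which we describe informally.

\emph{The covariance shows nothing.}
It is the identity by construction. Still, $\e n$ outliers with $|\ip{y_i,v}|\approx1/\sqrt\e$ may supply nearly all the variance in some direction $v$, while the inliers lie almost in the hyperplane $v^\perp$. These outliers can have the same norms as the inliers.

\emph{Fourth moments are noisy.}
The usual remedy is to filter the lifted points $y_iy_i^\top$. The outliers above give their covariance an eigenvalue of about $1/\e$. But a single clean point already contributes an eigenvalue of about $d^2/n$. So this test needs $n\gg\e d^2$, a factor $1/\e$ above the barrier.

\emph{The adversary chooses the geometry.}
A sharper test must exploit cancellations between different clean points. The whitening map, however, depends on the outliers, which were placed after the clean points were seen. The adversary can use it to make clean points look correlated.

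\subsection{Partial-transpose scoring}

Let $T_i=y_iy_i^\top-\bS$, where $\bS$ estimates the second moment of the $y_i$. A set $S$ distorts the direction $v$ when
\[
\Big\|\sum_{i\in S}T_iv\Big\|^2=\sum_{i,j\in S}v^\top T_iT_jv
\]
is large. This is the quadratic form of the $nd\times nd$ block matrix $(T_iT_j)_{ij}$ at the \emph{product} vector $\mathbf 1_S\otimes v$. The matrix has very large eigenvalues even for clean data, but their eigenvectors are far from products. Transposing every block leaves the form unchanged on product vectors, and it turns out to shrink those eigenvalues.

\begin{definition}\label{def:M}
The \emph{partial-transpose matrix} $\cM$ has $(i,j)$ block $T_jT_i$ for $i\ne j$, and zero diagonal blocks. For an even integer $q$, the \emph{score} of point $i$ is the trace of the $i$th diagonal block of $\cM^q$.
\end{definition}

For clean isotropic data and $n\le d^2$ we prove $\|\cM\|=\tO(d\sqrt n)$. The outliers of Section~\ref{sec:hard} force $\|\cM\|\gtrsim n/\e$. The two quantities separate when $n\gg\e^2d^2$.

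With $q\approx\log n$, the density matrix $\cM^q/\tr\cM^q$ plays the role that the matrix exponential plays in QUE scoring: it sees all large eigenvectors at once, so few filtering steps are needed. The difference is that it acts on (samples)$\,\otimes\,$(directions), and the scores are proportional to its marginal on the samples.

\subsection{Related work}

\textbf{Robust covariance estimation.}
The first efficient high-dimensional estimators are due to \cite{DKKLMS,LRV}. Cheng et al.\ \cite{CDGW} and Li and Ye \cite{LY} gave fast ones for $n=\widetilde\Omega(d^2/\e^2)$, also with a $\log\kappa$ factor in the running time. The closest work to ours is \cite{DHPT}, which identified the threshold $\e^2d^2$ and connected it to certifying \emph{sparse singular values}. Its certificates use high Schatten norms and are analyzed with graph matrices. Adil et al.\ \cite{ABCS} study fast regression from subquadratically many samples, with guarantees that depend on the condition number. Hopkins and Tiegel \cite{HT} assume only hypercontractivity, and tolerate $\e\lesssim d^{-1/2}$ using sum-of-squares.

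\textbf{Sources of techniques.}
The partial transpose is Peres's entanglement test \cite{Peres}. The same regrouping of indices, after Cauchy--Schwarz, is used to certify norms of random third-order tensors \cite{HSS,GM}. Deleting rows of a matrix according to a top eigenvector appears in \cite{AJKSZ,IS}, and Gram matrices are filtered in \cite{CHLLN}. Matrix powers replace the exponential of \cite{DHL} in \cite{DKKLT,DKPP}. Repeatedly halving a ridge parameter is a device from spectral sparsification \cite{KLMMS}. Property (G3) below follows the argument of \cite{ALPT}, and our lower bound is a variant of calculations in \cite{MW,DHPT}.

To our knowledge, the new parts are the use of $\cM$ as a certificate, the bound on its norm, and the proof that this bound survives adversarial whitening.

\subsection{Robust whitening: results and algorithm overview}

A set of samples is \emph{$\e$-corrupted} if an adversary, after seeing an i.i.d.\ sample, has replaced an $\e$-fraction of it by arbitrary points.

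\begin{theorem}[Informal]
Given $n$ $\e$-corrupted samples from a log-concave distribution, one can achieve \eqref{eq:goal} with $\gamma=\tO(\sqrt\e+\sqrt{d/n}+(\e^2d^2/n)^{1/4})$ in time $\tO(n^2d\log\kappa)$, whenever this $\gamma$ is at most $1/2$.
\end{theorem}

The algorithm tracks $\Sigma+\lambda I$ while $\lambda$ is repeatedly halved, so it always has a fairly good whitening map. It splits the data in two and uses the estimate from one half to whiten and filter the other. Every round starts again from the whole half, so deletions do not accumulate.

The main step is to overcome the third obstacle above. Lemma~\ref{lem:inliers} shows that for \emph{every} whitening the algorithm can reach, the bound on $\cM$ holds for all but $O(\e n)+\tO(d)$ of the inliers. The filter treats these exceptions as additional outliers.

Our results are theoretical. We have not optimized logarithmic factors, and we report no experiments.

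\section{Robust whitening: results and preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a block matrix $M$, $M_R$ is the principal submatrix on the blocks in $R$. We count real arithmetic operations. The exponent $\omega\in(2,3]$ is such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$.

\begin{definition}
Let $K\ge1$. A random vector $X$ with invertible second moment $\Sigma=\E XX^\top$ is \emph{$K$-regular} if $Z=\Sigma^{-1/2}X$ satisfies
\begin{itemize}
\item[(R1)] $\Var(Z^\top AZ)\le K^2\|A\|_F^2$ for every matrix $A$, and
\item[(R2)] $\E\exp(|\ip{Z,v}|/K)\le2$ for every unit vector $v$.
\end{itemize}
\end{definition}

Regularity is preserved by invertible linear maps. Centered Gaussians are $O(1)$-regular, and so are vectors with independent, standardized, uniformly sub-exponential coordinates. Every centered log-concave distribution is $O(\sqrt{\log(2d)})$-regular. There (R2) is Borell's lemma, and (R1) follows from Klartag's theorem \cite{Klartag} that isotropic log-concave measures have Poincar\'e constant $O(\log(2d))$.

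\subsection{Our results}

Fix a sufficiently large absolute constant $C$, and then a sufficiently large absolute constant $C_0$. Set
\[
L=\lceil\log_2(2\kappa\sqrt d)\rceil+2,\qquad \ell=C_0K\log(nL),
\]
\[
\eta=\sqrt{d/n}+(\e^2d^2/n)^{1/4},\qquad \gamma=CK\sqrt\e+\ell^4\eta .
\]
The notation $\tO$ hides powers of $\ell$. Constants in $O(\cdot)$ do not depend on $C$ or $C_0$.

\begin{theorem}\label{thm:main}
Let $X$ be $K$-regular with $I\preceq\Sigma\preceq\kappa I$, and suppose $\gamma\le1/2$. Algorithm \textsc{SelfWhiten} takes $\e,K,\kappa$ and $2n$ samples of $X$, at most $\e n$ of them corrupted. It runs in time $\tO(n^2d^{\omega-2}L)$. With probability at least $1-1/n$:
\begin{enumerate}
\item it deletes $O(\e n+d+\ell)$ points;
\item the second moment $\hS$ of the remaining points satisfies $(1-\gamma)\Sigma\preceq\hS\preceq(1+\gamma)\Sigma$;
\item the remaining corrupted points satisfy $\sum x_ix_i^\top\preceq\gamma n\Sigma$.
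\end{enumerate}
\end{theorem}

The sample size depends on $\kappa$ only through $\log\log\kappa$. For $n=\tO(d)$ the theorem tolerates $\e=\widetilde\Omega(d^{-1/2})$, and each of the $L$ rounds costs about as much as inverting a covariance matrix.

\begin{corollary}[Mean and regression]\label{cor:mean}
Under the hypothesis $\gamma\le1/2$, the following hold with probability $1-1/n$.
\begin{enumerate}
\item Let $X$ have mean $\mu$ and covariance $\Sigma$, where $X-\mu$ is $K$-regular, $I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|\le\kappa$. Run the algorithm on the points $(x_i,1)$, with $\gamma$ evaluated at $d+1$, $3K$ and $(2\kappa)^{5}$. The covariance of the remaining points satisfies \eqref{eq:goal}, and their mean satisfies
\[
\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le O(\sqrt{\e\gamma})+\tO(\sqrt{d/n}).
\]
\item Let the joint vector $(X,Y)$ satisfy the hypotheses of Theorem~\ref{thm:main}. Let $\beta^*$ minimize $\E(Y-\ip{\beta,X})^2$, with minimum $\sigma^2$. Least squares on the remaining points gives
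\[
\|(\E XX^\top)^{1/2}(\hat\beta-\beta^*)\|\le2\gamma\sigma .
\]
\end{enumerate}
\end{corollary}

\begin{corollary}[Gaussians]\label{cor:gauss}
If $X\sim\cN(0,\Sigma)$ in Theorem~\ref{thm:main}, then within the same time bound, and with probability $0.99$, one can achieve relative spectral error
\[
\tO\big(\e+\sqrt{d/n}+(\e^2d^2/n)^{1/4}\big).
\]
\end{corollary}

The first two terms are necessary for any estimator \cite{CGR}. Proposition~\ref{prop:lower} shows that the third is necessary, up to logarithms, for low-degree polynomial tests. This is evidence of computational hardness, not a lower bound against all polynomial-time algorithms.

The proof also gives a spectral certificate for the sparse singular value problem of \cite{DHPT}.

\begin{theorem}\label{thm:cert}
For any $z_1,\dots,z_n\in\R^d$, form $\cM$ from $T_i=z_iz_i^\top-I$. Then
\[
\max_{|S|\le\e n}\Big\|\sum_{i\in S}z_iz_i^\top\Big\|\le2\e n+8\max_i\|z_i\|^2+2\sqrt{\e n(\|\cM\|+2)} .
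\]
If the $z_i$ are i.i.d.\ and $K$-regular with second moment $I$, and $\ell^8d\le n\le d^2$, then with probability $1-1/n$ the right side is $\tO(d+n(\e^2d^2/n)^{1/4})$.
\end{theorem}

\subsection{Parameters}

The assumption $\gamma\le1/2$ makes $\e$ smaller than any constant we need. It also gives
\begin{equation}\label{eq:regime}
n\ge\ell^8d,\qquad \e d\le\sqrt n/\ell^8 .
\end{equation}
We use the ridge parameters $\lambda_t=2^{2-t}\kappa\sqrt d$ for $1\le t\le L$. The last two are at most $1$. We also set
\[
k=\lceil\e n+2d+\ell\rceil,\qquad s=130k,\qquad \phi^2=6K^2n+\ell^5d^2,\qquad F=24\phi/\sqrt n .
\]

\subsection{The block filter}

The following primitive is proved in Appendix~\ref{app:filter}. It uses the scores of Definition~\ref{def:M}.

\begin{lemma}\label{lem:filter}
Let $M$ be a symmetric block matrix with at most $n$ block rows and dimension at most $n^2$. Suppose $\|M\|\le n^{O(1)}\theta$, and suppose that deleting some unknown set of at most $b$ indices leaves a principal submatrix of norm at most $\theta$.

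Then \textsc{BlockFilter}$(M,\theta)$ makes $O(\log^3n\log(n/\delta))$ matrix-vector products with $M$. With probability at least $1-\delta-e^{-b/4}$, it deletes at most $32b$ indices and returns a set $R$ with $\|M_R\|\le6\theta$.
\end{lemma}

We also use the matrix Chernoff bound, in the following form.

\begin{fact}[{\cite[Theorem 5.1.1]{Tropp}}]\label{fact:chernoff}
Let $Y_i$ be independent positive semidefinite $p\times p$ matrices with $\|Y_i\|\le b$. With probability at least $1-\delta$,
\[
\Big\|\sum Y_i\Big\|\le6\Big\|\sum\E Y_i\Big\|+b\log_2(p/\delta).
\]
\end{fact}

\section{A filtering algorithm for robust whitening}

The algorithm splits its input uniformly at random into two halves of size $n$. Associate each corrupted point with the clean point it replaced. The clean points behind the two halves are then independent i.i.d.\ samples.

Within a half, $x_i$ denotes an observed point and $x_i^\circ$ the clean point behind it. We write $S_g$ and $S_b$ for the uncorrupted and corrupted indices, so $|S_b|\le\e n$. Put
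\[
z_i=\Sigma^{-1/2}x_i^\circ,\qquad U_i=z_iz_i^\top-I .
\]

\subsection{The good set}

We first give a deterministic condition on the clean points under which the algorithm works. For symmetric $A$, let $\cM[A]$ have blocks $U_jAU_i$ for $i\neq j$ and zero diagonal blocks. Let
\[
A_\lambda=\Sigma^{1/2}(\Sigma+\lambda I)^{-1}\Sigma^{1/2}.
\]

For a given half, let $\cA$ consist of the matrices $\Sigma^{1/2}(Y+\lambda_tI)^{-1}\Sigma^{1/2}$ that have norm at most $2$, where $t\le L$ and $Y$ is one of
\[
0,\qquad\Sigma,\qquad\frac1r\sum_{i\in J}x_i^\circ x_i^{\circ\top}.
\]
Here $r\in[n]$, and $J$ is a set of at least $n-s$ indices of the \emph{other} half. This family has size $(nL)^{O(s)}$ and is independent of the clean points of the given half.

\begin{definition}
A half is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] $\|z_i\|\le\ell\sqrt d$ for all $i$, and $\|\sum_iU_i\|\le\ell^2\sqrt{dn}$.
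\item[(G2)] $\|\sum_ia_iU_i\|_F\le\phi\|a\|$ for all $a\in\R^n$.
\item[(G3)] For every unit vector $v$ and every $m$, the $m$th largest of the numbers $|\ip{z_i,v}|$ is at most $\ell(1+\sqrt{d/m})$.
\item[(G4)] For each $A\in\cA$, one can delete at most $k$ indices so that $|z_i^\top Az_j|\le2\ell^2\sqrt d$ for all remaining $i\ne j$.
\item[(G5)] If $n\le d^2$, then $\|\cM[A_{\lambda_t}]\|\le\ell^5d\sqrt n$ for all $t\le L$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
Both halves are good with probability at least $1-1/(2n)$.
\end{lemma}

We prove (G5) in Section~\ref{sec:norm} and the other properties in Appendix~\ref{app:good}.

\subsection{Geometric lemmata}

The first lemma says that a bound on $\cM$ controls every small subset of the data.

\begin{lemma}\label{lem:cert}
Let $\|y_i\|^2\le\rho$ for all $i$, let $0\preceq\bS\preceq I$, and form $\cM$ from $T_i=y_iy_i^\top-\bS$. For every $S$,
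\[
\Big\|\sum_{i\in S}y_iy_i^\top\Big\|\le2|S|+8\rho+2\sqrt{|S|(\|\cM\|+2)} .
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the left side, and let $v$ be a unit eigenvector attaining it. We may assume $\nu\ge2|S|$, so that $\|\sum_{i\in S}T_iv\|\ge\nu-|S|\ge\nu/2$. Since $\|T_iv\|^2\le2\rho\ip{y_i,v}^2+2$,
\[
\frac{\nu^2}4\le(\mathbf 1_S\otimes v)^\top\cM(\mathbf 1_S\otimes v)+\sum_{i\in S}\|T_iv\|^2\le|S|(\|\cM\|+2)+2\rho\nu .
\]
Solving for $\nu$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:conseq}
A good half has the following properties.
\begin{itemize}
\item[(a)] $\|\sum_{i\in S}z_iz_i^\top\|\le\min(2n,\ \ell^3d+2\ell^2|S|)$ for every $S$.
\item[(b)] For every $Q\succeq0$, at most $d$ indices have $z_i^\top Qz_i>2\ell^3\tr Q$.
\item[(c)] If $|D|\le s$, then $\|\sum_{i\notin D}U_i\|+|D|\le\gamma n/24$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first bound follows from (G1) and \eqref{eq:regime}. For the second, (G3) bounds the norm by $\sum_{m\le|S|}2\ell^2(1+d/m)$.

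(b) If the set $S$ of such indices is nonempty, then (a) gives $2\ell^3|S|<\ell^3d+2\ell^2|S|$. Hence $|S|<d$.

(c) We have $s=O(\e n+\ell d)$. If $n\le d^2$, then $\e\le\eta$, and (a) gives $\|\sum_{i\in D}U_i\|=O(\ell^3\eta n)$. If $n>d^2$, then $\sqrt\e\,d/\sqrt n\le\eta$, and (G2) gives
\begin{equation}\label{eq:phis}
\Big\|\sum_{i\in D}U_i\Big\|\le\phi\sqrt s=O(K\sqrt\e+\ell^3\eta)\,n .
\end{equation}
In both cases, add (G1) and $|D|$, and take $C$ and $C_0$ large.
\end{proof}

\subsection{Algorithm description}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{SelfWhiten}. Split the input at random into two halves and set $\hS=0$. For $t=1,\dots,L$, put $\lambda=\lambda_t$ and process all of half number $t\bmod2$ as follows.
\begin{enumerate}
\item Compute $W$ with $W(\hS+\lambda I)W^\top=I$. Put
\[
y_i=Wx_i,\qquad\bS=W\hS W^\top,\qquad T_i=y_iy_i^\top-\bS .
\]
\item Let $R=\{i:\|y_i\|^2\le2\ell^2d\}$.
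\item Let $\Gamma_{ij}=\tr(T_iT_j)$. Replace $R$ by \textsc{BlockFilter}$(\Gamma_R,(50\phi)^2)$.
\item If $n\le d^2$, replace $R$ by \textsc{BlockFilter}$(\cM_R,\ell^7d\sqrt n)$.
\item Replace $\hS$ by $\hS'=\frac1{|R|}\sum_{i\in R}x_ix_i^\top$.
\end{enumerate}
Keep the points in the sets $R$ of the last two rounds.
\end{minipage}}
\end{center}

Every call to \textsc{BlockFilter} uses $\delta=(nL)^{-5}$. Step 3 filters the lifted points, as earlier algorithms do. It keeps the estimate close in Frobenius norm, which step 4 needs in the next round.

\subsection{Correctness of \textsc{SelfWhiten}}

Assume that both halves are good. In a given round, put $N=(\Sigma+\lambda I)^{-1/2}$ and $\Delta=N(\hS-\Sigma)N$. Call the round \emph{valid} if at its start:
\begin{itemize}
\item[(V1)] $\|\Delta\|\le1/2$ and $\|\Delta\|_F\le F$;
\item[(V2)] either $\hS=0$, or $\hS$ is the second moment of a subset of the other half that contains at least $n-s$ uncorrupted points, and all of whose points satisfy $\|Nx\|^2\le6\ell^2d$.
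\end{itemize}

\begin{lemma}\label{lem:round}
In a valid round, with probability at least $1-(nL)^{-3}$, the final set $R$ contains at least $n-s$ uncorrupted points, all its points satisfy $\|Nx_i\|^2\le3\ell^2d$, and
\[
\|N(\hS'-\Sigma)N\|\le\frac\gamma2,\qquad
\|N(\hS'-\Sigma)N\|_F\le\frac F2,\qquad
\Big\|\sum_{i\in R\cap S_b}Nx_ix_i^\top N\Big\|\le\frac{\gamma n}8 .
\]
\end{lemma}

We first fix notation for a valid round. The matrix $V=WN^{-1}$ satisfies $V^\top V=(I+\Delta)^{-1}$. Hence $\|V\|^2\le2$ and $\|V^{-1}\|^2\le3/2$. Put
\[
P=W\Sigma^{1/2},\qquad B=PP^\top-\bS,\qquad A=P^\top P,\qquad E=A-A_\lambda .
\]
Then $P=VN\Sigma^{1/2}$, $B=-V\Delta V^\top$, and $E=\Sigma^{1/2}N[(I+\Delta)^{-1}-I]N\Sigma^{1/2}$. Since $\|N\Sigma^{1/2}\|\le1$,
\begin{equation}\label{eq:basic}
\|P\|^2\le2,\qquad\|B\|_F\le2F,\qquad\|E\|_F\le2F .
\end{equation}
For $i\in S_g$ we have $y_i=Pz_i$ and $T_i=PU_iP^\top+B$. Also $0\preceq\bS\preceq I$.

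The next lemma is deterministic. In particular, it holds however $\hS$ depends on the data.

\begin{lemma}\label{lem:inliers}
Suppose $n\le d^2$. In a valid round, there is a set $G\subseteq S_g$ with $|G|\ge n-3k$ and $\|\cM_G\|\le\ell^7d\sqrt n$.
\end{lemma}
\begin{proof}
\emph{Separating the influence of the outliers.}
Write $\hS=\hS_g+\hS_b$ for the contributions of the uncorrupted and corrupted points. Let
\[
A_g=\Sigma^{1/2}(\hS_g+\lambda I)^{-1}\Sigma^{1/2}.
\]
We claim that
\begin{equation}\label{eq:Ag}
A_g\in\cA,\qquad A_g\succeq A,\qquad\tr(A_g-A)\le\sqrt n .
\end{equation}
If $\hS=0$, then $A_g=A$ and this is clear. Otherwise Lemma~\ref{lem:conseq}(c), applied to the other half, gives $\hS_g\succeq\Sigma/2$. So $\|A_g\|\le2$, and $A_g\in\cA$.

Let $Y_g=N(\hS_g+\lambda I)N\succeq I/2$ and $Y_b=N\hS_bN$. By (V2), $\tr Y_b\le12\e\ell^2d$. Moreover,
\[
0\preceq Y_g^{-1}-(Y_g+Y_b)^{-1}\preceq Y_g^{-1}Y_bY_g^{-1}.
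\]
Conjugating by $N\Sigma^{1/2}$ gives $A_g\succeq A$ and $\tr(A_g-A)\le48\e\ell^2d$. Now \eqref{eq:regime} proves \eqref{eq:Ag}.

\emph{Choosing $G$.}
Let $H=\bS P-PA_\lambda=PE-BP$. By \eqref{eq:basic}, $\|H\|_F^2\le32F^2$. Obtain $G$ from $S_g$ by deleting
\begin{itemize}
\item the exceptional indices of (G4) for $A_g$ and for $A_\lambda$, and
\item the exceptional indices of Lemma~\ref{lem:conseq}(b) for $Q=A_g-A$ and for $Q=E^2+H^\top H$.
\end{itemize}
At most $\e n+2k+2d\le3k$ indices lie outside $G$.

Since $n\le d^2$, we have $F=O(\ell^{5/2}d/\sqrt n)$. For distinct $i,j\in G$, write $e_{ij}=z_i^\top Ez_j$. Then
\begin{equation}\label{eq:entries}
\|Ez_i\|,\ \|Hz_i\|\le a:=9\ell^{3/2}F=O(\ell^4d/\sqrt n),\qquad |e_{ij}|\le3\ell^3\sqrt n .
\end{equation}
For the last bound, write $E=A_g-A_\lambda-(A_g-A)$. The first two terms contribute at most $4\ell^2\sqrt d$. The third contributes at most $2\ell^3\sqrt n$, by Cauchy--Schwarz for the positive semidefinite matrix $A_g-A$.

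\emph{Comparing with the ideal whitening.}
For distinct $i,j\in G$, expanding both sides verifies the identity
\[
T_jT_i=PU_jA_\lambda U_iP^\top+e_{ij}\,y_jy_i^\top-y_j(Hz_j)^\top-(Hz_i)y_i^\top+(\bS^2-PA_\lambda P^\top).
\]
This writes $\cM_G$ as a sum of five block matrices with zero diagonal blocks. The first has norm at most $2\ell^5d\sqrt n$, by (G5).

For the last three we may fill in the diagonal blocks, since zeroing them at most doubles the norm. Up to sign, the third matrix then sends $\xi=(\xi_j)$ to the vector all of whose blocks equal $\sum_jy_j\ip{Hz_j,\xi_j}$. Since $\|\sum_{j\in G}y_jy_j^\top\|\le4n$, its norm is at most $2na$. The fourth is its transpose. The fifth has norm at most $3n\le3d\sqrt n$. Together these contribute $O(\ell^4d\sqrt n)$.

The second matrix is symmetric. As $e_{ij}=e_{ji}$, its quadratic form satisfies
\[
\Big|\sum_{i\ne j}e_{ij}\ip{\xi_i,y_j}\ip{y_i,\xi_j}\Big|
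\le\sum_{i\ne j}|e_{ij}|\ip{\xi_i,y_j}^2
\le2\|\xi\|^2\max_{i\in G}\Big\|\sum_{j\in G\setminus\{i\}}|e_{ij}|\,z_jz_j^\top\Big\| .
\]
Fix $i$. By (G3) in the direction $Ez_i$, at most $d$ indices $j$ have $|e_{ij}|>2\ell a$. By Lemma~\ref{lem:conseq}(a) and \eqref{eq:entries}, these contribute at most $3\ell^3\sqrt n\cdot2\ell^3d$ to the last norm. The other indices contribute at most $2\ell a\cdot2n$.

In total $\|\cM_G\|=O(\ell^6d\sqrt n)$, which is at most $\ell^7d\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Deletions.}
By (G1) and \eqref{eq:basic}, step 2 deletes only corrupted points. Its survivors satisfy $\|Nx_i\|^2=\|V^{-1}y_i\|^2\le3\ell^2d$. After this step, $\Gamma_R$ and $\cM_R$ have norm $n^{O(1)}$.

For a vector $c$ supported on $S_g$, (G2) and \eqref{eq:basic} give
\[
\Big\|\sum c_iT_i\Big\|_F\le(2\phi+2F\sqrt n)\|c\|=50\phi\|c\| .
\]
Thus $\|\Gamma_{S_g}\|\le(50\phi)^2$, and Lemma~\ref{lem:filter} applies to step 3 with $b=k$. By Lemma~\ref{lem:inliers}, it applies to step 4 with $b=3k$. Since $k\ge\ell$, both calls succeed with the stated probability. At most $\e n+32k+96k\le s$ indices are then corrupted or deleted. In particular, $|R|\ge n/2$.

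\emph{Surviving outliers.}
Let $S=R\cap S_b$ and $\nu=\|\sum_{i\in S}y_iy_i^\top\|$. Step 3 guarantees
\begin{equation}\label{eq:frob}
\Big\|\sum_{i\in S}T_i\Big\|_F\le50\sqrt6\,\phi\sqrt{\e n}.
\end{equation}
If $n>d^2$, then \eqref{eq:frob} and \eqref{eq:phis} give $\nu=O(K\sqrt\e+\ell^3\eta)n$. If $n\le d^2$, apply Lemma~\ref{lem:cert} with $\|\cM_R\|\le6\ell^7d\sqrt n$ to get
\[
\nu=O\Big(\e n+\ell^2d+\sqrt{\e n\cdot\ell^7d\sqrt n}\Big)=O(\ell^{7/2}\eta n).
\]
In both cases $\nu+2\e n\le\gamma n/12$.

\emph{The new estimate.}
We have
\[
W(\hS'-\Sigma)W^\top=\frac1{|R|}\Big[P\Big(\sum_{i\in R\cap S_g}U_i\Big)P^\top+\sum_{i\in S}(T_i-B)\Big],
\]
where $T_i-B=y_iy_i^\top-PP^\top$. By Lemma~\ref{lem:conseq}(c), its spectral norm is at most
\[
\frac2n\Big(\frac{\gamma n}{12}+\nu+2\e n\Big)\le\frac\gamma3 .
\]
By (G2), \eqref{eq:basic} and \eqref{eq:frob}, its Frobenius norm is at most
\[
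(4+246\sqrt\e+96\e)\frac\phi{\sqrt n}\le\frac F3 .
\]
Finally, replacing $W$ by $N=V^{-1}W$ multiplies these two bounds, and the bound on $\nu$, by at most $3/2$.
\end{proof}

\section{The partial transpose of a clean sample}\label{sec:norm}

The following lemma gives (G5), by a union bound over $t$.

\begin{lemma}\label{lem:norm}
Let $A$ be a fixed symmetric matrix with $\|A\|\le1$, and let $\ell^8d\le n\le d^2$. The probability that (G1) and (G2) hold but $\|\cM[A]\|>\ell^5d\sqrt n$ is at most $(nL)^{-5}$.
\end{lemma}
\begin{proof}
Bisect $[n]$ recursively. Every pair $i\ne j$ is separated by exactly one pair $J',J$ of sibling intervals. There are fewer than $n$ sibling pairs, and those on a given level are disjoint. Therefore
\[
\|\cM[A]\|\le\lceil\log_2n\rceil\max_{J',J}\|\cM[A]_{J'\times J}\| .
\]

Fix one sibling pair and condition on $(z_j)_{j\in J}$. We may assume that these points satisfy $\|z_j\|\le\ell\sqrt d$, that $\sum_{j\in J}z_jz_j^\top\preceq2nI$, and that (G2) holds for vectors supported on $J$. Otherwise (G1) or (G2) fails.

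The block rows indexed by $J'$ are now independent copies of
\[
\mathcal R=[\,U_jAU\,]_{j\in J},\qquad U=ZZ^\top-I .
\]
We will apply Fact~\ref{fact:chernoff} to the matrices $\mathcal R^\top\mathcal R$.

\emph{The expectation.}
Let $\xi=(\xi_j)_{j\in J}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Coordinate $p$ of $\mathcal R\xi$ is $\ip{U,A\sum_jU_j\mathbf e_p\xi_j^\top}$. By (R1), and then (G2),
\[
\E\|\mathcal R\xi\|^2\le K^2\sum_{p=1}^d\Big\|\sum_jU_j\mathbf e_p\xi_j^\top\Big\|_F^2
=K^2\sum_{p=1}^d\Big\|\sum_j\ip{\xi_j,\mathbf e_p}U_j\Big\|_F^2\le K^2\phi^2\|\xi\|^2 .
\]
The equality holds because both sums equal the squared norm of the tensor $\sum_jU_j\otimes\xi_j$. So $\|\E\mathcal R^\top\mathcal R\|\le K^2\phi^2\le2K^2\ell^5d^2$.

\emph{A single block row.}
By (R2), except with probability $4n(nL)^{-C_0}$, we have $\|Z\|\le\ell\sqrt d$ and $|Z^\top Az_j|\le\ell^2\sqrt d$ for all $j\in J$.

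On this event put $Y=AU^2A$. Since $U^2\preceq\|Z\|^2ZZ^\top+I$, we have $z_j^\top Yz_j\le2\ell^6d^2$. Also $\|Y\|\le\ell^4d^2$. Hence
\[
\mathcal R\mathcal R^\top=\sum_jU_jYU_j\preceq2\sum_j(z_j^\top Yz_j)z_jz_j^\top+2nY\preceq10\ell^6d^2n\,I .
\]

Multiply each $\mathcal R^\top\mathcal R$ by the indicator of its event, which only decreases the expectation. Fact~\ref{fact:chernoff} shows that, except with probability $(nL)^{-6}$,
\[
\|\cM[A]_{J'\times J}\|^2\le12K^2\ell^5d^2n+O(\ell^6d^2n\log(nL))\le\ell^7d^2n .
\]
A union bound over the sibling pairs finishes the proof.
\end{proof}

Theorem~\ref{thm:cert} follows from Lemma~\ref{lem:cert}, properties (G1) and (G2), and Lemma~\ref{lem:norm} with $A=I$.

\section{Robust whitening: putting it all together}

\subsection{Fast score computation}

We never form $\cM$. Let $\mathbf Y$ and $\Xi$ be the $n\times d$ matrices with rows $y_i$ and $\xi_i$. Then
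\[
(\cM\xi)_i=\sum_j\ip{y_i,y_j}\ip{y_i,\xi_j}y_j-\sum_j\ip{\bS y_j,\xi_j}y_j-(\bS y_iy_i^\top-\bS^2)\sum_j\xi_j-T_i^2\xi_i .
\]
The first sum is row $i$ of $((\mathbf Y\mathbf Y^\top)\circ(\mathbf Y\Xi^\top))\mathbf Y$, where $\circ$ is the entrywise product. Splitting into $d\times d$ blocks, this takes time $O(n^2d^{\omega-2})$.

The remaining terms take time $O(nd^{\omega-1})$ for all $i$ together. So do steps 1 and 5, and so does a product $(\Gamma c)_i=\ip{T_i,\sum_jc_jT_j}$. Since $n\ge d$, a round costs $\tO(n^2d^{\omega-2})$.

\subsection{Proof of Theorem~\ref{thm:main}}

Assume both halves are good. The first round is valid, because $\hS=0$ and $\|\Delta\|_F\le\sqrt d\,\kappa/\lambda_1=1/2$.

Halving $\lambda$ multiplies $N$ by a matrix of squared norm at most $2$. So if a round is valid and the conclusion of Lemma~\ref{lem:round} holds, the next round is valid. By Lemma~\ref{lem:good} and a union bound, this conclusion holds in every round with probability at least $1-1/n$.

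In the last two rounds $\lambda\le1$, so $\Sigma+\lambda I\preceq2\Sigma$. Each half therefore loses at most $s$ points, has second moment between $(1-\gamma)\Sigma$ and $(1+\gamma)\Sigma$, and has surviving outliers with $\sum x_ix_i^\top\preceq\gamma n\Sigma/4$. The output $\hS$ is a convex combination of the two second moments. \qed

\subsection{Proof of Corollary~\ref{cor:mean}}

For the first part, let $Z=\Sigma^{-1/2}(X-\mu)$. The vector $(Z,1)$ has second moment $I$. It is $3K$-regular: its quadratic forms have variance at most $4K^2\|A\|_F^2$, and $\E e^{(|\ip{Z,v}|+1)/(3K)}\le(2e)^{1/3}<2$.

The vector $(X,1)$ is a linear image of $(Z,1)$. Its second moment has eigenvalues between $(1+\kappa)^{-2}$ and $\kappa(1+\kappa)^2$. So Theorem~\ref{thm:main} applies after rescaling. The variance in direction $v$ is $\min_c\E(\ip{v,X}+c)^2$, and the same formula holds for the empirical distribution. This gives the covariance bound.

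For the mean, work in the coordinates of $Z$ and consider one half. The sum of the remaining points is the sum of all clean points, minus at most $s$ clean points, plus the surviving outliers. The first sum is a block of $\sum_iU_i$, so by (G1) its norm is $\tO(\sqrt{dn})$.

Each of the other two groups has at most $s$ points. In each, the outer products sum to a matrix of norm at most $\gamma n$, by Lemma~\ref{lem:conseq}(c) and by part 3 of the theorem respectively. By Cauchy--Schwarz, each group's sum has norm at most $\sqrt{s\gamma n}$. Now divide by $|R|\ge n/2$.

For regression, use the coordinates $((\E XX^\top)^{-1/2}X,\ (Y-\ip{\beta^*,X})/\sigma)$, whose second moment is $I$. The remaining points have second moment $I+\Theta$ with $\|\Theta\|\le\gamma$. The normalized error is $\|(I+\Theta_{11})^{-1}\Theta_{12}\|\le2\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

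If $n\le\ell^8d^2$, then $\sqrt\e\le\ell^2\eta$ and Theorem~\ref{thm:main} suffices. For larger $n$ we refine its output by the usual bootstrapping \cite{DKKLMS,CDGW}.

A point set is \emph{$(\e,\delta)$-stable} about $\mu$, for $\delta\ge\e$, if the following holds. Every reweighting by weights in $[0,1]$ that keeps a $1-\e$ fraction of the mass has mean within $\delta$ of $\mu$, and second moment about $\mu$ within $\delta^2/\e$ of $I$ in spectral norm. Theorem 3.2 of \cite{DKPP} says that there is an absolute constant $C'$ such that, for small $\e$, an $\e$-corruption of a $(C'\e,\delta)$-stable set suffices to recover $\mu$ within $O(\delta)$. The algorithm runs in nearly-linear time and succeeds with high probability.

Work with one half, and view $g_i=U_i/\sqrt2$ as vectors in the space of symmetric matrices. They are centered and isotropic, and satisfy (R2) with $K=O(1)$ by the Hanson--Wright inequality. The proofs of (G1), (G3) and Lemma~\ref{lem:conseq}(a) do not use (R1). They therefore apply to the $g_i$, in dimension at most $d^2$. By Markov's inequality, the average $\bar g$ has norm at most $\ell d/\sqrt n$ with probability $0.999$.

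Put $\zeta=\ell^3(\e+d/\sqrt n)$. The second moment about $\bar g$ is then $I+O(\zeta)$, and any $C'\e$-fraction of the mass contributes $O(\zeta)$ to it. By Cauchy--Schwarz, removing such a fraction moves the mean by $O(\sqrt{\e\zeta})$.

Suppose the current estimate $\hS$ has relative error $\gamma_0\le1/2$, and let $P=\hS^{-1/2}\Sigma^{1/2}$. The map $g\mapsto PgP^\top$ has singular values $1\pm O(\gamma_0)$. So the clean lifted points $Pz_iz_i^\top P^\top/\sqrt2$ are $(C'\e,O(\sqrt{\e(\zeta+\gamma_0)}))$-stable about their \emph{empirical} mean. The cited theorem and (G1) give a new estimate with relative spectral error
\[
O\big(\sqrt{\e(\zeta+\gamma_0)}\big)+\ell^2\sqrt{d/n}\ \le\ \gamma_0/2+\tO(\e+\eta).
\]
Repeat $O(\log n)$ times, stopping if this bound no longer decreases. Each repetition costs $\tO(nd^2)\le\tO(n^2)$. \qed

\section{A lower bound for low-degree tests}

Our lower bound allows the algorithm $m$ additional clean samples, as in the experiments of \cite{DHL}. In this section $\e,\gamma\in(0,1/2]$ are arbitrary.

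Under $\mathbb Q$, all $n+m$ points are drawn from $\cN(0,I)$. Under $\mathbb P$, a unit vector $u$ is chosen uniformly. The $m$ clean points are drawn from $\cN(0,I-\gamma uu^\top)$, and the other $n$ points from
\[
(1-\e)\,\cN(0,I-\gamma uu^\top)+\e\,\cN\big(0,I+\tfrac{\gamma(1-\e)}\e uu^\top\big).
\]
An estimate with relative error $\gamma/3$ distinguishes the two cases by its least eigenvalue.

\begin{proposition}\label{prop:lower}
Suppose $\gamma^2D\le\e^2d/2$. Every polynomial $f$ of degree at most $D$ with $\E_{\mathbb Q}f=0$ and $\E_{\mathbb Q}f^2=1$ satisfies
\[
(\E_{\mathbb P}f)^2\le\exp\Big(\frac{2m\gamma^2D}d+\frac{8n\gamma^4D^2}{\e^2d^2}\Big)-1 .
\]
\end{proposition}
\begin{proof}
Let $h_j$ be the orthonormal Hermite polynomials. Under $\cN(0,1+\sigma)$, the odd ones have mean zero and $\E h_{2j}=\sqrt{c_j}\,\sigma^j$, where $c_j=\binom{2j}j4^{-j}\le1$. For standard Gaussian $x$ and unit vectors $u,u'$, we have $\E\, h_j(\ip{u,x})h_j(\ip{u',x})=\ip{u,u'}^j$.

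Define the power series
\[
\alpha(w)=\sum_jc_j\gamma^{2j}w^j,\qquad
\beta(w)=\sum_jc_j\Big((1-\e)(-\gamma)^j+\e\big(\tfrac{\gamma(1-\e)}\e\big)^j\Big)^2w^j .
\]
Expand $f$ in the Hermite basis and apply Cauchy--Schwarz. With $u'$ an independent copy of $u$, this gives
\[
1+(\E_{\mathbb P}f)^2\le\sum_{2j\le D}\E\ip{u,u'}^{2j}\cdot[w^j]\big(\alpha(w)^m\beta(w)^n\big).
\]
All coefficients are nonnegative, and $\E\ip{u,u'}^{2j}\le(D/d)^j$ for $2j\le D$. So the sum is at most $\alpha(D/d)^m\beta(D/d)^n$.

We have $\alpha(D/d)\le1+2\gamma^2D/d$. The linear coefficient of $\beta$ vanishes, and its $j$th coefficient is at most $4\e^2(\gamma/\e)^{2j}$ for $j\ge2$. Hence $\beta(D/d)\le1+8\gamma^4D^2/(\e^2d^2)$.
\end{proof}

Suppose $n\ge1/\e^2$, and take $\gamma=cD^{-1/2}\min\{1,(\e^2d^2/n)^{1/4}\}$ for a small constant $c$. The hypothesis of the proposition holds. No polynomial of degree $D$ separates $\mathbb P$ from $\mathbb Q$ unless $m\gtrsim d/(\gamma^2D)$. If instead $n<1/\e^2$, the term $(\e^2d^2/n)^{1/4}$ is below the statistical error $\sqrt{d/n}$.

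Thus Corollary~\ref{cor:gauss} is tight, up to logarithms, for tests of polylogarithmic degree. Moreover, clean samples do not help such tests until there are nearly enough to whiten from the clean samples alone.

\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $p$ be the dimension of $M$, and let $q$ be the least even integer with $(4/3)^q\ge6p$. Starting from the full index set $R$, \textsc{BlockFilter} repeats the following steps.
\begin{enumerate}
\item Let $\tau_i$ be the trace of the $i$th diagonal block of $(M_R)^q$. Compute estimates $\tilde\tau_i\in[0.9\tau_i,1.1\tau_i]$, and let $\sigma=\sum_{i\in R}\tilde\tau_i$.
\item If $\sigma\le2p(4\theta)^q$, return $R$.
\item Delete indices one at a time, choosing each among those remaining with probability proportional to $\tilde\tau_i$. Stop once the deleted scores total at least $\sigma/16$.
\end{enumerate}

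In step 1, $\tilde\tau_i$ is the average squared norm of the $i$th block of $(M_R)^{q/2}g$, over $O(\log(n/\delta))$ fresh standard Gaussian vectors $g$. By concentration of weighted chi-squared sums, all estimates in the first $O(\log^2n)$ iterations are accurate with probability $1-\delta$. We analyze the process up to the first inaccurate estimate.

\emph{The output.}
On return, $\|M_R\|^q\le3p(4\theta)^q$. Hence $\|M_R\|\le16\theta/3\le6\theta$.

\emph{Progress.}
Let $R'$ be the set after step 3. Let $(u_j)$ be an orthonormal eigenbasis of $M_{R'}$, padded with zeros. By Jensen's inequality,
\[
\tr(M_{R'})^q=\sum_j(u_j^\top M_Ru_j)^q\le\sum_ju_j^\top(M_R)^qu_j=\sum_{i\in R'}\tau_i\le\tfrac{19}{20}\tr(M_R)^q .
\]
So there are $O(q\log n)=O(\log^2n)$ iterations, which gives the stated number of products.

\emph{The number of deletions.}
Call the at most $b$ indices in the hypothesis \emph{bad}. If step 3 is reached, then $\|M_R\|>4\theta$. Let $u$ be a unit eigenvector of $M_R$ with eigenvalue $\mu$, where $|\mu|\ge\frac34\|M_R\|$. Split it as $u_g+u_b$, with $u_b$ supported on the bad indices. The other rows of the eigenvalue equation give
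\[
|\mu|\,\|u_g\|\le\theta\|u_g\|+\|M_R\|\,\|u_b\| .
\]
Hence $\|u_g\|\le2\|u_b\|$, and so $\|u_b\|^2\ge1/5$.

By the choice of $q$, such eigenvalues account for at least $5/6$ of $\tr(M_R)^q$. The bad indices therefore hold at least $1/6$ of the true scores, and at least $\sigma/8$ of the estimated scores.

Before any single deletion, less than $\sigma/16$ has been removed in the current iteration. So, given the past, each deletion is bad with probability at least $1/16$. There are at most $b$ bad indices. By the Chernoff bound, the probability of making $32b$ deletions is at most $e^{-b/4}$. \qed

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

We show that each of (G1)--(G4) fails with probability at most $(nL)^{-5}$. Together with Lemma~\ref{lem:norm}, this proves the lemma. For (G1)--(G3), the only assumption we use on the sample size is $n\ge\ell^8d$.

Put $\pi=2(nL)^{-C_0}$. By (R2), $\Pr[|\ip{Z,v}|>\ell]\le\pi$ for each unit vector $v$. Applying this to the coordinates gives $\Pr[\|Z\|>\ell\sqrt d]\le d\pi$.

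\emph{(G1).}
The norm bound follows by a union bound. Now set to zero the terms $z_iz_i^\top$ with $\|z_i\|>\ell\sqrt d$. By Cauchy--Schwarz and (R2), this changes each expectation by $O(K^2\sqrt{d\pi})$, which is negligible.

The truncated terms have norm at most $\ell^2d$, and their total matrix variance is at most $n\ell^2d$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} bounds the deviation of their sum by
\[
O\Big(\ell\sqrt{nd\log(nL)}+\ell^2d\log(nL)\Big)\le\tfrac12\ell^2\sqrt{dn}.
\]

\emph{(G2).}
View the $U_i$ as vectors in $\R^{d^2}$. By (R1), their second moment has norm at most $K^2$. After the same truncation, their squared lengths are at most $2\ell^4d^2$. By Fact~\ref{fact:chernoff}, the sum of their outer products has norm at most
\[
6K^2n+O(\ell^4d^2\log(nL))\le\phi^2 .
\]

\emph{(G3).}
Let $\Lambda_m$ be the maximum of $\|\sum_{i\in S}\sigma_iz_i\|$ over all $|S|\le m$ and all signs $\sigma_i$. Fix disjoint sets $J',J$ with $|J'|+|J|\le m$, and fix signs. Let $u$ be the direction of $\sum_{i\in J'}\sigma_iz_i$. By independence and (R2),
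\[
\Pr\Big[\sum_{j\in J}|\ip{z_j,u}|>m\ell/4\Big]\le2^m(nL)^{-C_0m/4}.
\]
There are at most $(4n+1)^m$ choices. So we may assume that none of these events occurs, for any $m$, and that all $\|z_i\|\le\ell\sqrt d$.

For a uniformly random partition $S=J'\cup J$,
\[
\Big\|\sum_{i\in S}\sigma_iz_i\Big\|^2=\sum_{i\in S}\|z_i\|^2+4\,\E\Big\langle\sum_{i\in J'}\sigma_iz_i,\sum_{j\in J}\sigma_jz_j\Big\rangle\le m\ell^2d+m\ell\Lambda_m .
\]
Thus $\Lambda_m\le\ell\sqrt{md}+m\ell$. The $m$th largest of the numbers $|\ip{z_i,v}|$ is at most $\Lambda_m/m$.

\emph{(G4).}
Condition on the clean points of the other half, and fix $A\in\cA$. Join $i$ and $j$ by an edge if $|z_i^\top Az_j|>2\ell^2\sqrt d$. Each edge is present with probability at most $(d+1)\pi$, and disjoint edges are independent. So a matching with more than $k/2$ edges exists with probability at most
\[
(n^2(d+1)\pi)^{k/2}\le(nL)^{-C_0k/4}.
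\]
Since $|\cA|\le(nL)^{O(k)}$, we can take a union bound over $\cA$ when $C_0$ is large. For each $A$, deleting the endpoints of a maximal matching then removes at most $k$ indices and leaves no edges. \qed

\end{document}
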